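# A SHORT PROOF OF THE UNIFORM BOUND FOR THE MAXIMUM WEIGHT BASIS PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ matrix of full row rank and let $D$ be a positive diagonal matrix. Monteiro, O'Neal, and Tsuchiya proved that the normal matrix $AD^2A^T$, preconditioned by a maximum weight basis, has condition number at most $m\bar\chi_A^2$, where $\bar\chi_A$ depends only on $A$. We give a shorter proof, which reduces the problem to weights 0 and 1 by a telescoping sum. The proof also improves the bound to $\bar\chi_A^2$. For every such $A$, the worst case over $D$ is at least $1-1/m$ times this value. When $A$ is obtained by deleting a row from the node–arc incidence matrix of a connected directed graph, we obtain the bound $1+m(n-m)$.

**Key words.** linear programming, interior-point methods, normal matrix, preconditioning, maximum weight basis, condition number, network flow problems

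**AMS subject classifications.** 65F35, 90C05, 90C35, 90C51

## 1. Introduction.

Let $A\in\mathbb{R}^{m\times n}$ have rank $m$. An interior-point method for the linear program $\min\{c^Tx: Ax=b,\ x\ge 0\}$ obtains its search directions from linear systems with coefficient matrix $AD^2A^T$, where the positive diagonal matrix $D$ changes with the iterate. Since the entries of $D$ can differ by many orders of magnitude, iterative solvers for these systems need a preconditioner. Resende and Veiga [10], for network flows, and Oliveira and Sorensen [9], for general linear programs, build one from a basis $B$ of $A$ chosen greedily according to the diagonal of $D$. The preconditioned matrix is $RAD^2A^TR^T$, where $R=D_{\mathcal B}^{-1}B^{-1}$ and $D_{\mathcal B}$ is the part of $D$ that corresponds to $B$.

Monteiro, O'Neal, and Tsuchiya [8, Theorem 2.3] showed that the condition number of this matrix never exceeds $m\bar\chi_A^2$, where

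$$\bar\chi_A\equiv\sup\{\|A^T(AEA^T)^{-1}AE\| : E \text{ is a positive diagonal matrix}\}.$$

Their proof estimates each column of $RAD$, with cases according to how the greedy procedure treated that column. It then passes to the Frobenius norm and back, at the cost of the factor $m$, and bounds the smallest eigenvalue by a separate computation.

In this paper, we compare $AD^2A^T$ directly with $BD_{\mathcal B}^2B^T$. Once the order of the weights is fixed, so is $B$, and both matrices are linear in $D^2$. It is therefore enough to compare them for the weights $(1,\dots,1,0,\dots,0)$. For these, the comparison follows from the fact that a submatrix has no larger norm than the whole matrix. The argument needs no column estimates, no case analysis of the procedure, and no Frobenius norm, and it treats both ends of the spectrum together. It gives the bound $\bar\chi_A^2$, which to our knowledge is new.

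The ingredients are classical. Decomposing sorted weights into nested 0–1 vectors is the standard device for proving optimality of the matroid greedy algorithm; see Edmonds [5]. Adding semidefinite inequalities, and deriving one from a factorization $U=VW$, are the splitting and symmetric product techniques of support theory [2, 3]. Boman et al. [1] used that theory to analyze maximum weight basis preconditioners for diagonally dominant matrices, extending work of Vaidya. Finally, Todd, Tunçel, and Ye [11] and Vavasis and Ye [12] proved that

$$\bar\chi_A=\max\{\|B^{-1}A\| : B\text{ is a basis of }A\}; \tag{1}$$

see also [4, Proposition 2.1]. Our main theorem needs only the easy inequality "$\ge$" in (1). We include its standard proof, so that the theorem rests on no cited result.

**1.1. Notation and terminology.** We write $A_j$ for the $j$th column of $A$. For an index set $\alpha$, the symbols $A_\alpha$ and $d_\alpha$ stand for the corresponding columns of $A$ and entries of a vector $d$. A basis of $A$ is a nonsingular $m\times m$ matrix $A_\alpha$. The set of positive vectors in $\mathbb{R}^n$ is $\mathbb{R}^n_{++}$, and $\operatorname{Diag}(d)$ is the diagonal matrix with diagonal $d$. The Euclidean norm and its operator norm are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. If $Q$ is positive definite, $\operatorname{cond}(Q)$ is the ratio of its largest eigenvalue to its smallest.

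## 2. The preconditioner and main results.

We first recall the preconditioner and prove the main bound. We then specialize to networks and show that the bounds leave little room for improvement.

**Algorithm for selecting the basis.** The input is a pair $(A,d)\in\mathbb{R}^{m\times n}\times\mathbb{R}^n_{++}$ with $\operatorname{rank}(A)=m$.

1. Renumber the columns of $A$ together with the entries of $d$ so that $d_1\ge\cdots\ge d_n$, breaking ties arbitrarily.
2. Start with $\mathcal B=\emptyset$. For $j=1,\dots,n$, add $j$ to $\mathcal B$ if $A_j$ is outside the span of the columns already selected.
3. Return $B=A_{\mathcal B}$, and let $N$ consist of the remaining columns.

As in [8], any possible output $B$ is called a *maximum weight basis* for $(A,d)$. Throughout, we set

$$D\equiv\operatorname{Diag}(d),\qquad D_{\mathcal B}\equiv\operatorname{Diag}(d_{\mathcal B}),\qquad R\equiv D_{\mathcal B}^{-1}B^{-1}.$$

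We keep the numbering of step 1, which affects neither $AD^2A^T$ nor $\bar\chi_A$.

LEMMA 2.1. *Let $A\in\mathbb{R}^{m\times n}$ have rank $m$, let $d\in\mathbb{R}^n_{++}$, and let $B$ be a maximum weight basis for $(A,d)$. Then, with $\beta\equiv\|B^{-1}A\|$,*

$$BD_{\mathcal B}^2B^T\;\preceq\;AD^2A^T\;\preceq\;\beta^2\,BD_{\mathcal B}^2B^T. \tag{2}$$

*Proof.* Fix $k\in\{1,\dots,n\}$. Let $U$ consist of the first $k$ columns of $A$, and let $V$ consist of the selected ones among them. By step 2, the columns of $V$ span those of $U$. Since $B^{-1}A$ lists the unique coordinates of the columns of $A$ in the basis $B$, we have $U=VW$ for a submatrix $W$ of $B^{-1}A$. Thus $\|W\|\le\beta$, and $VV^T\preceq UU^T=VWW^TV^T\preceq\beta^2VV^T$. That is,

$$\sum_{j\le k,\ j\in\mathcal B}A_jA_j^T\;\preceq\;\sum_{j\le k}A_jA_j^T\;\preceq\;\beta^2\sum_{j\le k,\ j\in\mathcal B}A_jA_j^T. \tag{3}$$

(If $V$ is empty, all three sums vanish.) Multiply (3) by $d_k^2-d_{k+1}^2\ge0$, where $d_{n+1}\equiv0$, and add over $k$. Each term $A_jA_j^T$ acquires the coefficient $\sum_{k\ge j}(d_k^2-d_{k+1}^2)=d_j^2$, which gives (2). ∎

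The main result follows. It contains [8, Theorem 2.3], and also [8, Lemma 2.2], whose bound is $\|B^{-1}A\|_F^2$.

THEOREM 2.2. *Let $A\in\mathbb{R}^{m\times n}$ have rank $m$, let $d\in\mathbb{R}^n_{++}$, and let $B$ be a maximum weight basis for $(A,d)$. Then*

$$\operatorname{cond}(RAD^2A^TR^T)\;\le\;\|B^{-1}A\|^2\;\le\;\bar\chi_A^2 .$$

*Proof.* Multiplying (2) by $R$ on the left and $R^T$ on the right gives $I\preceq RAD^2A^TR^T\preceq\beta^2I$, and hence the first inequality.

For the second, let $E$ be diagonal with entries $1$ on $\mathcal B$ and $\varepsilon>0$ elsewhere. As $\varepsilon\to0$, the columns of $A^T(AEA^T)^{-1}AE$ indexed by $\mathcal B$ tend to $A^T(BB^T)^{-1}B=(B^{-1}A)^T$, and the others tend to zero. Hence $\|B^{-1}A\|\le\bar\chi_A$. ∎

Because $A$ has finitely many bases, the first inequality alone shows that the condition number is bounded uniformly in $d$. It also yields the following sharpening of the bound $m(n-m+1)$ in [8, Theorem 2.4].

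THEOREM 2.3. *Let $A\in\mathbb{R}^{m\times n}$ be obtained by deleting one row from the node–arc incidence matrix of a connected directed graph with $m+1$ nodes and $n$ arcs. Let $d\in\mathbb{R}^n_{++}$, and let $B$ be a maximum weight basis for $(A,d)$. Then*

$$\operatorname{cond}(RAD^2A^TR^T)\;\le\;1+m(n-m).$$

*If parallel arcs are allowed, this bound is attained for all $n\ge m\ge2$.*

*Proof.* The matrix $A$ has rank $m$, and the arcs of any basis $B$ form a spanning tree. Each column of $F\equiv B^{-1}N$ is the signed incidence vector of the tree path joining the ends of a nontree arc. So $F$ is an $m\times(n-m)$ matrix with entries in $\{0,\pm1\}$. Since $(B^{-1}A)(B^{-1}A)^T=I+FF^T$, we have

$$\|B^{-1}A\|^2=1+\|F\|^2\le1+\|F\|_F^2\le 1+m(n-m), \tag{4}$$

and Theorem 2.2 gives the bound.

For equality, take a directed path with $m$ arcs and add $n-m$ arcs from its first node to its last. Let all weights be $1$, and list the path arcs first. Then $B$ corresponds to the path, and every entry of $F$ is $1$. The preconditioned matrix is $I+(n-m)ee^T$, where $e\in\mathbb{R}^m$ is the vector of ones. For $m\ge2$, its extreme eigenvalues are $1$ and $1+m(n-m)$. ∎

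By (1) and (4), this example also gives equality throughout Theorem 2.2. Our last result, which uses (1) in full, shows that Theorem 2.2 is nearly tight for each individual matrix.

PROPOSITION 2.4. *Let $A\in\mathbb{R}^{m\times n}$ have rank $m$. Let $K_A$ be the supremum of $\operatorname{cond}(RAD^2A^TR^T)$ over all $d\in\mathbb{R}^n_{++}$ and all maximum weight bases for $(A,d)$. Then*

$$1+\Big(1-\frac1m\Big)(\bar\chi_A^2-1)\;\le\;K_A\;\le\;\bar\chi_A^2 .$$

*Proof.* The upper bound is Theorem 2.2. If $m=1$ or $n=m$, the lower bound equals $1$ and is trivial, so assume $n>m\ge2$.

By (1), some basis $B$ has $\|B^{-1}A\|=\bar\chi_A$. Let $N$ consist of the other columns and put $F\equiv B^{-1}N$. The largest eigenvalue of $FF^T$ is $\sigma\equiv\bar\chi_A^2-1$. If $v$ is a corresponding unit eigenvector, then $\sigma vv^T\preceq FF^T$. After reordering the columns of $B$, we may assume that $v_1^2\le1/m$.

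For $t\ge2$, assign weight $t$ to the first column of $B$, weight $1+1/t$ to its other columns, and weight $1$ to the columns of $N$. Then $B$ is a maximum weight basis. As $t\to\infty$,

$$RAD^2A^TR^T=I+D_{\mathcal B}^{-1}FF^TD_{\mathcal B}^{-1}\;\longrightarrow\;I+PFF^TP,\qquad P\equiv\operatorname{Diag}(0,1,\dots,1).$$

The smallest eigenvalue of the limit is $1$, since $P$ is singular. The largest is at least $1+\sigma\|Pv\|^2\ge1+\sigma(1-1/m)$. The lower bound follows by continuity of the eigenvalues. ∎

## 3. Concluding remarks.

The proof in [8] and the one given here start from the same property of the greedy procedure: every column of $A$ is spanned by basic columns of at least its own weight. In [8], this property shows that the columns of $RAD$ are no longer than those of $B^{-1}A$. That step can be condensed by comparing the absolute values of the entries instead. However, the operator norm is not monotone under either comparison, which is why the Frobenius norm enters. The resulting loss can be the full factor $m$. For $A=[\,I\ \ I\,]$, every basis has $\|B^{-1}A\|_F^2=2m$, whereas $\bar\chi_A^2=2$. Lemma 2.1 avoids this detour by applying the spanning property to the first $k$ columns together.

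Monteiro and O'Neal [7] bound the number of inner iterations of an interior-point method that solves a preconditioned normal system iteratively. The standard iteration bound for the conjugate gradient method is proportional to the square root of the condition number (see, e.g., [6]). For the maximum weight basis preconditioner, Theorem 2.2 lowers the estimate of this square root from $\sqrt m\,\bar\chi_A$ to $\bar\chi_A$. By Proposition 2.4, a substantially smaller bound on the condition number would require either a different preconditioner or restrictions on the weights $d$.
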